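# When Does the Lasso Penalty Select Variables in Convex Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalizing the sum of the coordinatewise Lipschitz constants is a natural way to seek sparse fits in convex and difference of convex (DC) regression. We ask whether this penalty finds the relevant variables when the $d$ covariates are independent and uniform, $d$ is fixed, and $n\to\infty$. The answer depends on the number $s$ of relevant variables.

Suppose $s\ge5$ and the regression function is strongly convex on some ball. Then the estimator uses an irrelevant variable at every penalty level $\lambda$ below a fixed constant, so no tuning rule is consistent for both estimation and selection. If also $\lambda\ge n^{-2/(d+s)}$, it uses every irrelevant variable, each with slope of exact order $n^{-2/s}\lambda^{-d/s}$. The same holds for DC regression in this range.

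In contrast, selection succeeds for $s=1$, and for $d\ge5$ the critical penalty is $n^{-6/(5(d-1))}$ up to logarithms. One round of reweighting restores exact selection for every $s$.

## 1. Introduction

Convex regression fits a convex function to a dataset $\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in[0,1]^d$. Its accuracy deteriorates quickly with $d$, so one would like the fit to ignore covariates that do not affect the response.

Let $\mathcal F$ be the class of Lipschitz convex functions on $[0,1]^d$, and let $L_l(f)$ be the Lipschitz constant of $f$ in coordinate $l$. Siahkamari et al. (2022) give a fast solver for

$$
\hat f\in\arg\min_{f\in\mathcal F}J_\lambda(f),\qquad
J_\lambda(f)\triangleq\frac1n\sum_{i=1}^n\big(y_i-f(x_i)\big)^2+\lambda\|f\|,\qquad
\|f\|\triangleq\sum_{l=1}^dL_l(f).\tag{1}
$$

They motivate this penalty by feature sparsity. On affine functions it is the ordinary Lasso. With independent covariates and a slowly vanishing $\lambda$, the Lasso estimates consistently and sets all irrelevant coefficients to zero. We ask whether (1) inherits this property.

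At the population level it does. Averaging over an independent irrelevant variable preserves convexity and increases neither the risk nor the penalty. With finite samples, however, the estimator can fail at every large $n$, even when $\lambda$ is held constant.

The reason is that curvature in the relevant variables costs nothing extra under the penalty. Combined with a very small curvature in an irrelevant variable, it lets the fit follow the noise. When there are at least five relevant variables, the resulting decrease in training error exceeds the added penalty.

We determine the exact order of the spurious slopes, find the penalty at which they disappear when one variable is relevant, and show that reweighting removes them. We then extend the negative result to DC regression.

**Notation.** We write $[d]=\{1,\dots,d\}$ and $S(f)=\{l:L_l(f)>0\}$. The empirical inner product and norm are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over the cube. Positive constants $c,C$ depend only on $d$, the regression function and the noise law, and may change between lines. We write $A\lessapprox B$ for $A\le(\log n)^CB$. "With high probability" (w.h.p.) means with probability tending to one.

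### 1.1 Connections to Existing Methodologies

Xu et al. (2016) observed in experiments that group penalties on subgradients make irrelevant slopes small but often not zero. They therefore developed an additive screening procedure, for which they proved selection consistency. Liao (2024) studies (1) under the name structured Lasso and proposes a reweighted version. In those simulations the unweighted estimator retains most variables, while the reweighted one is much sparser. Neither paper proves selection consistency or inconsistency for (1), and we know of no earlier theorem on this question. Other approaches use cardinality constraints (Bertsimas & Mundru, 2021) or a parametric max-affine model (Kanj et al., 2024).

For the linear Lasso, selection consistency is governed by the irrepresentable condition (Zhao & Yu, 2006; Wainwright, 2009), which independent designs satisfy. Our obstruction is closer to the suboptimality of convex least squares in dimension five and above (Kur et al., 2024). Wang (2026) sharpens those risk bounds by studying the gain from fitting noise, using Moreau envelopes and smooth perturbations of a quadratic. We use anisotropic versions of these two tools. Those works concern risk and do not determine whether a penalized slope is exactly zero. Other borrowed ideas are credited where they are used.

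## 2. Variable Selection with Lasso Penalty

Fix $d\ge5$ and $1\le s<d$, and put $k=d-s$. Let $x_i=(u_i,v_i)$ be i.i.d. uniform on $[0,1]^s\times[0,1]^k$, and let

$$y_i=f_0(u_i)+\varepsilon_i .$$

The noise is i.i.d., bounded, centered and independent of the covariates, with variance $\sigma^2>0$. We assume $f_0\in\mathcal F$ and $S(f_0)=[s]$.

We call $f_0$ **curved** if $f_0(u)-\frac\mu2|u|^2$ is convex on some ball for some $\mu>0$. For a $C^2$ function, it suffices that the Hessian in $u$ be positive definite at one point.

In practice, (1) is solved through the program

$$
\min_{\hat y_i,\,a_i}\ \frac1n\sum_i(\hat y_i-y_i)^2+\lambda\sum_l\max_i|a_{i,l}|
\quad\text{s.t.}\quad \hat y_i+\langle a_i,x_j-x_i\rangle\le\hat y_j,\quad i,j\in[n].
$$

Any solution gives a minimizer $\hat f=\max_i\{\hat y_i+\langle a_i,\cdot-x_i\rangle\}$ of (1), with $L_l(\hat f)=\max_i|a_{i,l}|$. Our results hold for all minimizers.

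### 2.1 Analysis for Five or More Relevant Variables

**Theorem 1.** *Let $s\ge5$ and let $f_0$ be curved. There are constants $\lambda_0,c,C>0$ such that w.h.p. the following hold simultaneously for all $\lambda\in(0,\lambda_0]$ and all minimizers $\hat f$ of $J_\lambda$.*

*(a) $S(\hat f)$ contains an irrelevant variable.*

*(b) If $\lambda\ge n^{-2/(d+s)}$, then $S(\hat f)=[d]$, and*

$$c\,n^{-2/s}\lambda^{-d/s}\le L_l(\hat f)\le C\,n^{-2/s}\lambda^{-d/s}\qquad\text{for every }l>s.$$

Because the theorem is uniform in $\lambda$, it covers cross validation and every other data-dependent choice.

**Corollary 1.** *In the setting of Theorem 1, choose $\lambda>0$ by any rule for which $\|\hat f-f_0\|_2\to0$ in probability. Then $\mathbb P(S(\hat f)=[s])\to0$.*

The proof compares optimal values. With slope $b$ in each of $j$ irrelevant variables, the training error can fall by about $(b^jn^{-2})^{1/(s+j)}$, at a cost of $j\lambda b$. Optimizing over $b$ gives a net gain of order

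$$n^{-2/s}\lambda^{-j/s}.$$

Each additional irrelevant variable thus multiplies the gain by about $\lambda^{-1/s}$. To treat constant $\lambda$, the upper and lower bounds must match without logarithmic loss. The full proof is in Appendices A.1–A.3.

### 2.2 Analysis for Fewer Relevant Variables

Define

$$
\lambda_c\triangleq n^{-\frac{2(4-s)}{(4+s)(d-s)}}\quad(s\le3),\qquad\qquad
\lambda_c\triangleq(\log n)^{-4/(d-4)}\quad(s=4).
$$

**Theorem 2.** *Let $s\le4$, and let $\lambda=\lambda_n\to0$ be deterministic with $\lambda_n\ge n^{-1/2}\log^2n$.*

*(a) If $f_0$ is curved and $\lambda_n=o(\lambda_c)$, then w.h.p. every minimizer uses an irrelevant variable.*

*(b) Let $s=1$, so that $\lambda_c=n^{-6/(5(d-1))}$. There is a constant $C$ such that, if $\lambda_n\ge\lambda_c\log^Cn$, then w.h.p. every minimizer has $S(\hat f)=\{1\}$.*

Comparing optimal values cannot show that a slope is exactly zero, so part (b) needs a dual certificate. The main difficulty is that the dual variable of the univariate fit vanishes at its knots, where adding curvature is free. We show that this variable is small only on a short set. The proof is in Appendices A.4 and A.5.

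## 3. Reweighting the Penalty

The spurious slopes are small, so a first fit can supply weights for a second. This is the adaptive Lasso of Zou (2006). Liao (2024) proposed it for convex regression with a different choice of weights.

**Proposition 1.** *Let $s$ be arbitrary, and let $\lambda_n\to0$ with $\lambda_n\ge n^{-1/d}\log n$. Let $\hat f$ minimize $J_{\lambda_n}$, and set $w_l=\lambda_n/L_l(\hat f)$, where an infinite weight excludes the variable. Then w.h.p. every minimizer $f\in\mathcal F$ of*

$$\|y-f\|_n^2+\sum_lw_lL_l(f)$$

*has $S(f)=[s]$. These minimizers converge uniformly to $f_0$ in probability.*

## 4. Difference of Convex (DC) Regression

Siahkamari et al. (2022) also fit $f=\phi^1-\phi^2$ by minimizing

$$\|y-\phi^1+\phi^2\|_n^2+\lambda\big(\|\phi^1\|+\|\phi^2\|\big),\qquad\phi^1,\phi^2\in\mathcal F.\tag{2}$$

**Theorem 3.** *Let $s\ge5$. Let $f_0$ be a difference of two Lipschitz convex functions of $u$, and suppose that $f_0$ or $-f_0$ is curved. There are constants $\lambda_0,c,C>0$ such that w.h.p., for all $\lambda\in[n^{-2/(d+s)},\lambda_0]$ and all minimizers of (2), the fit $\hat\phi^1-\hat\phi^2$ depends on all $d$ variables, and*

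$$c\,n^{-2/s}\lambda^{-d/s}\le L_l(\hat\phi^1)+L_l(\hat\phi^2)\le C\,n^{-2/s}\lambda^{-d/s}\qquad\text{for every }l>s.$$

This applies, for example, to every $C^2$ function of five or more variables with a nondegenerate interior extremum. Proposition 1 and Theorem 3 are proved in Appendix A.6.

## 5. Conclusion

With five or more relevant variables and a curved regression function, Lasso-penalized convex regression cannot both estimate and select consistently, even under an independent design. With one relevant variable it can, and we located the threshold up to logarithms. Reweighting succeeds for every $s$.

For $s\in\{2,3,4\}$ we proved only a necessary condition, and we leave sufficiency open. All our results are asymptotic with $d$ fixed, and we have not estimated $\lambda_0$ numerically.

## References

Angel, O., Balka, R., Máthé, A., and Peres, Y. Restrictions of Hölder continuous functions. *Trans. Amer. Math. Soc.*, 2018.

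Balka, R. and Peres, Y. Restrictions of Brownian motion. *C. R. Math.*, 2014.

Bertsimas, D. and Mundru, N. Sparse convex regression. *INFORMS J. Comput.*, 2021.

Bronshtein, E. M. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.

Guntuboyina, A. and Sen, B. Covering numbers for convex functions. *IEEE Trans. Inf. Theory*, 2013.

Kanj, H., Kim, S., and Lee, K. Sparse max-affine regression. arXiv:2411.02225, 2024.

Kur, G., Gao, F., Guntuboyina, A., and Sen, B. Convex regression in multidimensions: Suboptimality of least squares estimators. *Ann. Statist.*, 2024.

Liao, Z. Variable selection in convex nonparametric least squares via structured Lasso: An application to the Swedish electricity distribution networks. arXiv:2409.01911, 2024.

Rochet, J.-C. and Choné, P. Ironing, sweeping, and multidimensional screening. *Econometrica*, 1998.

Siahkamari, A., Acar, D. A. E., Liao, C., Geyer, K., Saligrama, V., and Kulis, B. Faster algorithms for learning convex functions. *ICML*, 2022. arXiv:2111.01348.

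van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Wainwright, M. J. Sharp thresholds for high-dimensional and noisy sparsity recovery using ℓ1-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory*, 2009.

Wang, X. Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456, 2026.

Xu, M., Chen, M., and Lafferty, J. Faithful variable screening for high-dimensional convex regression. *Ann. Statist.*, 2016.

Zhao, P. and Yu, B. On model selection consistency of Lasso. *JMLR*, 2006.

Zou, H. The adaptive Lasso and its oracle properties. *JASA*, 2006.

# Appendix

## A. Derivations

Throughout, $\bar f(u)=\int f(u,v)\,dv$, and

$$
\ell(f)=\sum_{l>s}L_l(f),\qquad
\lambda_*=n^{-2/(d+s)},\qquad
G(\lambda)=n^{-2/s}\lambda^{-k/s},\qquad
\rho_m=n^{-2/\max(m,4)}\log n.
$$

Note that $G(\lambda_*)=\lambda_*^2$. For $f\in\mathcal F$ we have $\bar f\in\mathcal F$, $L_l(\bar f)\le L_l(f)$ and $\|f-\bar f\|_\infty\le\ell(f)$.

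For a sufficiently large constant $M$, let $\mathcal B_m$ consist of the $f\in\mathcal F$ with $S(f)\subseteq[m]$ and $\|f\|,\|f\|_\infty\le M$. Set

$$Z(f)=\mathbb E(y-f(x))^2-\|y-f\|_n^2.$$

### A.1 Empirical Process Bounds

We use a standard consequence of symmetrization, Dudley's bound and McDiarmid's inequality. Let $z_1,\dots,z_N$ be independent. Let $\mathcal H$ be a class bounded by a constant, with sup-norm log covering numbers at most a nonincreasing function $\mathcal E(\epsilon)$. For $0<\alpha\le1\le t$, with probability at least $1-e^{-t}$,

$$
\sup_{h\in\mathcal H}\Big|\frac1N\sum_i\big(h(z_i)-\mathbb Eh(z_i)\big)\Big|
\le C\Big(\alpha+\frac1{\sqrt N}\int_\alpha^2\sqrt{\mathcal E(\epsilon)}\,d\epsilon+\sqrt{t/N}\Big).\tag{3}
$$

We always take $t=3\log n$. The next lemma is an anisotropic form of the entropy bound of Bronshtein (1976).

**Lemma 1.** *Let $a_1,\dots,a_m>0$. The convex functions on $[0,1]^m$ with $L_l(f)\le a_l$ and $|f|\le\max_la_l$ have sup-norm log covering number at most $C\prod_l(1+\sqrt{a_l/\epsilon})$.*

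*Proof.* Multiply coordinate $l$ by $\sqrt{a_l}$. The domain becomes $D=\prod_l[0,\sqrt{a_l}]$, and every point has a subgradient $p$ with $|p_l|\le\sqrt{a_l}$.

The Moreau envelope $f^\circ(z)=\min_{x\in D}\{f(x)+|x-z|^2/2\}$ has a 1-Lipschitz gradient. Taking $z=x+p$ shows that

$$f(x)=\max_{z\in D'}\{f^\circ(z)-|x-z|^2/2\},\qquad D'=\prod_l[-\sqrt{a_l},2\sqrt{a_l}].$$

It therefore suffices to cover the envelopes on $D'$, which we do by the Kolmogorov–Tikhomirov argument.

Take a grid in $D'$ of mesh at most $\sqrt\epsilon$ with $N\le C\prod_l(1+\sqrt{a_l/\epsilon})$ nodes. At each node, record $f^\circ$ to precision $\epsilon$ and $\nabla f^\circ$ to precision $\sqrt\epsilon$. Envelopes with the same records differ by at most $C\epsilon$. The record at one node leaves at most $C$ possibilities at a neighbor, and the first node has at most $(2+\max_la_l/\epsilon)^C$ possibilities. Counting along a spanning tree proves the bound. ∎

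**Lemma 2.** *W.h.p., for $m\in\{s,d\}$:*

*(i) $|Z(f)|\le C\rho_m$ for all $f\in\mathcal B_m$.*

*(ii) For all $\lambda\ge\rho_m\log n$, every minimizer of $J_\lambda$ subject to $S(f)\subseteq[m]$ lies in $\mathcal B_m$.*

*(iii) If $s\ge5$, then $|Z(f)|\le C\alpha(f)$ for all $f\in\mathcal B_d$, where*

$$\alpha(f)\triangleq\max_{T\subseteq[d]\setminus[s]}\Big(n^{-2}\prod_{l\in T}L_l(f)\Big)^{1/(s+|T|)}.$$

*Proof.* The squared loss is Lipschitz on bounded sets, so (i) follows from (3) and Lemma 1.

For (ii), the same two tools and homogeneity give $|\langle\varepsilon,f\rangle_n|\le C\rho_m(\|f\|+\|f\|_\infty)$ whenever $S(f)\subseteq[m]$. A minimizer has residuals summing to zero, so $\|f\|_\infty\le C+\|f\|$. Comparison with $f_0$ yields

$$\|f-f_0\|_n^2+\lambda\|f\|\le\lambda\|f_0\|+C\rho_m(1+\|f\|),\tag{4}$$

which proves (ii).

For (iii), observe that $\alpha(f)$ is the least $\alpha$ satisfying

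$$\alpha^{-s}\prod_{l>s}\max(1,L_l(f)/\alpha)\le n^2.$$

Fix dyadic numbers $a_l\in[n^{-2/s},2M]$ for $l>s$, and define $\alpha$ in the same way from them. Consider the members of $\mathcal B_d$ with $L_l\le a_l$ for $l>s$. Since $s\ge5$, Lemma 1 gives

$$\int_\alpha^2\sqrt{\mathcal E}\le C\alpha^{1-s/4}\prod_{l>s}\max(1,a_l/\alpha)^{1/4}\le C\alpha\sqrt n.$$

Also $\alpha\ge n^{-2/s}\ge\sqrt{\log n/n}$ for large $n$. Thus (3) gives $|Z|\le C\alpha$ on this class.

Take a union bound over the $O(\log^kn)$ classes. For a given $f$, rounding $\max(L_l(f),n^{-2/s})$ up to a dyadic number produces $\alpha\le2\alpha(f)$. ∎

### A.2 The Population Problem

Let $f_\lambda$ minimize $\|f-f_0\|_2^2+\lambda\|f\|$ over $\mathcal F$. It exists by the Arzelà–Ascoli theorem and is unique by strict convexity.

**Lemma 3.** *We have $f_\lambda\in\mathcal B_s$ and $\|f_\lambda-f_0\|_2^2\le\lambda\|f_0\|$. For all $f\in\mathcal F$,*

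$$J_\lambda(f)-J_\lambda(f_\lambda)\ge\|f-f_\lambda\|_2^2+\lambda\ell(f)-Z(f)+Z(f_\lambda).\tag{5}$$

*Proof.* Replacing $f$ by $\bar f$ lowers the population objective by at least $\|f-\bar f\|_2^2+\lambda\ell(f)$. Hence $f_\lambda$ depends only on $u$. By strong convexity, replacing $\bar f$ by $f_\lambda$ lowers the objective by at least a further $\|\bar f-f_\lambda\|_2^2$. Adding these bounds and using orthogonality gives (5).

The remaining claims follow by comparison with $f_0$ and from $\int f_\lambda=\int f_0$. ∎

Lemmas 2 and 3 imply that w.h.p., for all $\lambda\ge\rho_d\log n$ and all minimizers,

$$\|\hat f-f_\lambda\|_2^2+\lambda\ell(\hat f)\le C\rho_d.\tag{6}$$

Moreover, $L_l(f)$ is at least the $L^2$ distance from $f$ to the functions that omit coordinate $l$. For $f_0$ and $l\le s$, this distance is positive. Therefore

$$\|f-f_0\|_2\le c\quad\Longrightarrow\quad L_l(f)\ge c\ \text{ for all }l\le s.\tag{7}$$

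We next show that the penalty leaves interior curvature unchanged. The argument is related to the sweeping conditions of Rochet & Choné (1998).

**Lemma 4.** *Let $K=\prod_{l\le s}[-L_l(f_\lambda),L_l(f_\lambda)]$.*

*(i) $f_\lambda=f_0$ almost everywhere on $\{u:\nabla f_\lambda(u)\in\operatorname{int}K\}$.*

*(ii) If $f_0$ is curved, there is a cube $U$ inside its ball of strong convexity such that $f_\lambda=f_0$ on $U$ for all sufficiently small $\lambda$.*

*Proof.* Write $\phi=f_\lambda$ and $F=f_0$. Then $\phi$ minimizes $\|\phi-F\|_2$ among convex functions with gradients in $K$.

Let $h_p$ be the largest affine minorant of $\phi$ on $[0,1]^s$ with slope $p$. Take any Lipschitz convex $\psi$, and any continuous $\chi\ge0$ with compact support in $\operatorname{int}K$. Define

$$\phi_t=\max_{p\in K}\big\{(1-t\chi(p))\,h_p+t\chi(p)\,\psi\big\}.$$

We have $\phi_0=\phi$ and $|\phi_t-\phi|=O(t)$. For small $t\ge0$, the function $\phi_t$ is convex with gradients in $K$.

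At an interior point where $\phi$ is differentiable, the unique maximizer at $t=0$ is $p=\nabla\phi$. By Danskin's theorem, the right derivative of $\phi_t$ there is $\chi(\nabla\phi)(\psi-\phi)$. Optimality and dominated convergence give

$$\int\chi(\nabla\phi)(F-\phi)(\psi-\phi)\le0.\tag{8}$$

Taking $\psi=F$ proves (i).

For (ii), let $B_j$ be concentric open balls of radii $j\varrho$, for $j=1,2,3$, with $F$ $\mu$-strongly convex on $B_3\subset(0,1)^s$. As $\lambda\to0$, the functions $\phi-F$ are uniformly Lipschitz and tend to zero in $L^2$, hence uniformly. Once $\|\phi-F\|_\infty<\mu\varrho^2/16$, the function $\phi$ is not affine on any segment of length $\varrho$ in $B_3$.

Let $O$ be the set of $p\in\operatorname{int}K$ whose contact set $\{h_p=\phi\}$ lies in $B_2$. It is open by compactness. If $\phi$ is differentiable at $u\in B_1$, then $\nabla\phi(u)\in O$, for two reasons:

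- If $|\partial_l\phi(u)|=L_l(\phi)$, then $\phi$ is affine from $u$ to the boundary in one of the directions $\pm e_l$, which is excluded.
- The contact set is convex, and $\phi$ is affine on it, so it lies within distance $\varrho$ of $u$.

Apply (8) with $\chi$ supported in $O$ and with $\psi$ a Lipschitz convex extension of $F|_{B_2}$. It follows that $\phi=F$ on $B_1$. Take $U\subset B_1$. ∎

### A.3 Proof for Theorem 1 (spurious slopes)

We first construct a fit that gains from the irrelevant variables.

**Lemma 5.** *Let $f_0$ be curved and $s\ge1$. There are $c,\lambda_0>0$ such that w.h.p., for all $\lambda\in(0,\lambda_0]$,*

$$\min_{f\in\mathcal F}J_\lambda(f)\le J_\lambda(f_\lambda)-c\,G(\max(\lambda,\lambda_*)).$$

*Proof.* Round $\max(\lambda,\lambda_*)$ up to a dyadic number $\nu$, and write $G=G(\nu)\le\nu^2$. For a small constant $t\in(0,1)$ chosen below, set

$$b=tG/\nu,\qquad a=t^{k/d}G,\qquad h=\sqrt a,\qquad\delta=\sqrt{a/b}.$$

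Then $h^s\delta^k=1/n$, $b\le\nu$, $h\le\nu$ and $\delta^2=t^{-s/d}\nu$.

Take $\lambda_0$ small enough, depending on $t$, that $\delta\le1$, that $h$ is below the side of $U$, and that Lemma 4(ii) applies. Then $U\times[0,1]^k$ contains at least $cn$ boxes $Q$ with disjoint interiors, with sides $h$ in the $u$ coordinates and $\delta$ in the $v$ coordinates.

Fix a smooth function $0\le\psi\le1$, compactly supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Let $\psi_Q$ be its copy rescaled to $Q$. For a small constant $c_1$, define

$$
q=\frac b2\Big(|v|^2-\frac k3\Big),\qquad
\zeta=c_1a\sum_Q\operatorname{sign}\big(\langle\varepsilon,\psi_Q\rangle_n\big)\psi_Q,\qquad
g=f_\lambda+q+\zeta.
$$

*Convexity.* We have $\nabla^2\zeta\succeq-Cc_1\operatorname{diag}(I_s,bI_k)$, and $\zeta$ is compactly supported in the interior of $U\times[0,1]^k$. On $U$, the function $f_\lambda=f_0$ is $\mu$-strongly convex. For small $c_1$, it follows that $g$ is locally convex, and hence convex.

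*Penalty.* On each line parallel to an axis, $g$ agrees with $f_\lambda+q$ near both ends. The Lipschitz constant of a univariate convex function is determined by its end slopes. Thus $\|g\|=\|f_\lambda\|+kb$.

*Gain.* Each box has volume $1/n$. With probability at least $c$, it contains exactly one observation, at which $\psi_Q=1$. Hence $\mathbb E\sum_Q|\langle\varepsilon,\psi_Q\rangle_n|\ge c$. Changing one observation changes this sum by at most $C/n$. McDiarmid's inequality and a union bound over the $O(\log n)$ values of $\nu$ give, w.h.p.,

$$\langle y-f_\lambda,\zeta\rangle_n=\langle\varepsilon,\zeta\rangle_n\ge ca.$$

Since $q$ is centered and independent of $(u,y)$, applying (3) over $\mathcal B_s$ gives $|\langle y-f_\lambda,q\rangle_n|\le Cb\rho_s\le Cb\nu$, uniformly in $\lambda$. Finally, $\|q+\zeta\|_\infty\le Cb$. Combining these estimates,

$$J_\lambda(g)-J_\lambda(f_\lambda)\le-ca+Cb\nu=-(ct^{k/d}-Ct)\,G.$$

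These constants do not depend on $t$. Since $k<d$, a small $t$ completes the proof. ∎

For very small penalties we have no bound on the slopes of the fit. We handle this case with a dyadic decomposition toward the boundary, as in Guntuboyina & Sen (2013) and Kur et al. (2024).

**Lemma 6.** *Let $s\ge5$. W.h.p., $|\langle\varepsilon,f\rangle_n|\lessapprox n^{-2/s}\|f\|_n$ for every convex function $f$ of $u$.*

*Proof.* Consider the boxes $Q\subset[0,1]^s$ whose sides are intervals $[2^{-j-1},2^{-j}]$, with $1\le j\le\log_2n$, or their reflections about $1/2$. There are $O(\log^sn)$ of them. Keep those with $n|Q|\ge\log^2n$.

The rest of the cube contains $\lessapprox1$ observations w.h.p. By Cauchy–Schwarz, these contribute $\lessapprox n^{-1/2}\|f\|_n$.

For a retained box, the concentric dilate $2Q$ lies in the cube. Divide it into $8^s$ equal sub-boxes. W.h.p., for all retained $Q$, each sub-box contains between $cn|Q|$ and $Cn|Q|$ observations. Each therefore contains a point where

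$$|f|\le A\triangleq C\|f\|_n|Q|^{-1/2}.$$

The convex hull of such points in the corner sub-boxes contains $\frac32Q$, so $f\le A$ on $\frac32Q$. Let $u^0$ be such a point in a sub-box touching the center. For every $u\in\frac32Q$, there is $u'\in\frac32Q$ with $u^0=\frac13u+\frac23u'$. Thus $f(u)\ge-5A$.

After $Q$ is rescaled to the unit cube, the values and slopes of $f$ are therefore at most $CA$. Conditionally on the design, (3) and Lemma 1 give

$$\Big|\frac1n\sum_{u_i\in Q}\varepsilon_if(u_i)\Big|\le CA|Q|(n|Q|)^{-2/s}\le Cn^{-2/s}\|f\|_n.$$

Sum over $Q$. ∎

*Proof of Theorem 1(b).* Since $\lambda\ge\lambda_*\ge\rho_d\log n$, Lemma 2 gives $\hat f\in\mathcal B_d$. Also $\alpha(f_\lambda)=n^{-2/s}\le\alpha(\hat f)$. By (5), Lemma 2(iii) and Lemma 5,

$$cG(\lambda)+\lambda\ell(\hat f)\le C\alpha(\hat f).$$

Put $t_l=\lambda L_l(\hat f)/G(\lambda)$ for $l>s$. Using $n^{-2}=G(\lambda)^s\lambda^k$ and dividing by $G(\lambda)$, we obtain

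$$c+\sum_{l>s}t_l\le C\max_{T\subseteq[d]\setminus[s]}\Big(\lambda^{k-|T|}\prod_{l\in T}t_l\Big)^{1/(s+|T|)}.\tag{9}$$

The right side is at most $C(1+\sum_lt_l)^{k/d}$. Since $k<d$, this forces $\sum_lt_l\le C$.

Each term of the maximum with $|T|<k$ is then at most $C\lambda_0^{1/d}$. Decreasing $\lambda_0$, which does not affect the other constants, makes these terms too small to satisfy (9). The term with $|T|=k$ must therefore satisfy it, so $\prod_lt_l\ge c$.

Thus $c\le t_l\le C$ for every $l>s$, which is the stated bound. For small $\lambda_0$, the relevant variables are selected by Lemma 3, (6) and (7). ∎

*Proof of Theorem 1(a).* Suppose a minimizer $\hat f$ depends only on $u$.

If $\lambda\ge\rho_s\log n$, then $\hat f\in\mathcal B_s$. By (5) and Lemma 2(iii),

$$J_\lambda(f_\lambda)-J_\lambda(\hat f)\le Cn^{-2/s}.$$

Lemma 5 bounds the same quantity below by $cn^{-2/s}\lambda_0^{-k/s}$. This is a contradiction for small $\lambda_0$.

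If $\lambda<\rho_s\log n$, use $\|\hat f\|_n\le2\|y\|_n\le C$ together with

$$
J_\lambda(\hat f)\ge\|\varepsilon\|_n^2-2\langle\varepsilon,\hat f-f_0\rangle_n,\qquad
J_\lambda(f_\lambda)\le\sigma^2+\lambda\|f_0\|+C\rho_s.
$$

W.h.p. $\big|\|\varepsilon\|_n^2-\sigma^2\big|\le n^{-2/s}$. Lemma 6 then gives $J_\lambda(f_\lambda)-J_\lambda(\hat f)\lessapprox n^{-2/s}$. Lemma 5 gives the lower bound $cn^{-4/(d+s)}$, which is polynomially larger because $d>s$. ∎

*Proof of Corollary 1.* Comparing the population objectives at two penalty levels shows that $\|f_\lambda-f_0\|_2$ is nondecreasing in $\lambda$. It is positive at $\lambda_0$, because $(1-t)f_0$ improves on $f_0$ for small $t>0$.

By (6), w.h.p. all minimizers with $\lambda\ge\lambda_0$ stay a fixed distance from $f_0$. A consistent rule therefore chooses $\lambda<\lambda_0$ w.h.p., and Theorem 1(a) applies. ∎

### A.4 Proof for Theorem 2(a) (necessary penalty)

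**Lemma 7.** *Let $s\le3$, let $\lambda=\lambda_n$ be deterministic, and put $\delta_n=n^{-2/(s+4)}$. Uniformly over $f\in\mathcal B_s$,*

$$J_\lambda(f)-J_\lambda(f_\lambda)\ge\tfrac12\|f-f_\lambda\|_2^2-O_P(\delta_n^2).$$

*Proof.* We use Lemma 3.4.2 of van der Vaart & Wellner (1996). For a uniformly bounded class with $L^2$ norms below $\delta$, it bounds the expected supremum of the centered empirical mean by

$$Cn^{-1/2}I\Big(1+\frac{I}{\delta^2\sqrt n}\Big),\qquad I=\int_0^\delta\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon,$$

where $N_{[\,]}$ is the $L^2$ bracketing number.

For differences of losses over $\mathcal B_s$, Lemma 1 gives $I\le C\delta^{1-s/4}$. Hence, for $j\ge0$,

$$\mathbb E\sup_{\|f-f_\lambda\|_2\le2^j\delta_n}|Z(f)-Z(f_\lambda)|\le C\delta_n^2\,2^{j(1-s/4)}.$$

Dividing by $2^j\delta_n^2$ and summing over $j$ gives, uniformly over $f$,

$$|Z(f)-Z(f_\lambda)|\le O_P(1)\big(\delta_n^2+\delta_n\|f-f_\lambda\|_2\big).$$

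Substitute this into (5). ∎

*Proof of Theorem 2(a).* A minimizer depending only on $u$ lies in $\mathcal B_s$ by Lemma 2(ii). Its improvement over $f_\lambda$ is $O_P(n^{-4/(s+4)})$ for $s\le3$, by Lemma 7. For $s=4$ it is $O_P(n^{-1/2}\log n)$, by (5) and Lemma 2(i).

In both cases the improvement is $O_P(G(\lambda_c))$. Since $d\ge5$, we have $\max(\lambda_n,\lambda_*)=o(\lambda_c)$. This contradicts Lemma 5 w.h.p. ∎

### A.5 Proof for Theorem 2(b) (exact selection)

Here $s=1$ and $k=d-1\ge4$. We follow the primal-dual witness strategy of Wainwright (2009).

Let $\tilde f$ minimize $J_\lambda$ among functions of $u$, and put $r_i=y_i-\tilde f(u_i)$. These residuals sum to zero and are independent of all the $v_i$. W.h.p. they are bounded by $C$, by Lemma 2(ii). For $t\in[0,1]$, define

$$
R(t)=\frac1n\sum_{u_i\le t}r_i,\qquad
D(t)=\frac2n\sum_ir_i(u_i-t)^+,\qquad
H(t)=\max D-D(t).
$$

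Then $H\ge0$, and $H'=-2R$ almost everywhere.

**Lemma 8.** *Let $g\in\mathcal F$, and let $\kappa$ be the measure $\bar g''$ on $(0,1)$. Then*

$$J_\lambda(g)-J_\lambda(\tilde f)\ge\lambda\ell(g)-\Gamma(g),\qquad
\Gamma(g)\triangleq2\langle r,g-\bar g\rangle_n-\int H\,d\kappa.$$

*Proof.* Set $\Lambda(\phi)=\lambda\|\phi\|-2\langle r,\phi\rangle_n$. Perturbing $\tilde f$ by $t\phi$ shows that $\Lambda(\phi)\ge0$ for Lipschitz convex $\phi(u)$. Rescaling $\tilde f$ shows that $\Lambda(\tilde f)=0$. Convexity of the loss then gives

$$J_\lambda(g)-J_\lambda(\tilde f)\ge\Lambda(g)\ge\lambda\ell(g)+\Lambda(\bar g)-2\langle r,g-\bar g\rangle_n.$$

Write $\bar g(u)=a+bu+\int(u-t)^+\kappa(dt)$. Form $\phi$ by moving all the mass of $\kappa$ to a maximizer of $D$. Then $\|\phi\|\le\|\bar g\|$, so

$$\Lambda(\bar g)\ge\Lambda(\phi)+\int H\,d\kappa\ge\int H\,d\kappa.\qquad∎$$

The functional $\Gamma$ is positively homogeneous. It therefore suffices to prove that w.h.p.

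$$\sup_{\ell(g)=1}\Gamma(g)\lessapprox n^{-6/(5k)}.\tag{10}$$

Indeed, Lemma 8 then excludes every minimizer with $\ell(g)>0$, while Lemma 3, (6) and (7) ensure that variable 1 is selected.

We work with dyadic intervals $(j\eta,(j+1)\eta]$ of lengths $\eta\in[\eta_0,\eta_1]$, where $\eta_0\asymp(\log^2n)/n$ and $\eta_1\asymp n^{-1/5}$ are dyadic. W.h.p. each contains between $n\eta/2$ and $2n\eta$ observations.

Write $e=\tilde f-f_\lambda$ and $R=W-V$, where

$$W(t)=\frac1n\sum_{u_i\le t}\big(y_i-f_\lambda(u_i)\big),\qquad V(t)=\frac1n\sum_{u_i\le t}e(u_i).$$

Lemma 7 gives $\|e\|_2=O_P(n^{-2/5})$. The function $e$ is $C$-Lipschitz, and the empirical quantile function of the $u_i$ is within $O_P(n^{-1/2})$ of the identity. Thus w.h.p. $\|e\|_n\lessapprox n^{-2/5}$.

The next two lemmas show that $W$ is rarely close to $V$, although $V$ depends on the data. The idea of counting visits to bands comes from restriction theorems for Brownian motion (Balka & Peres, 2014; Angel et al., 2018).

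**Lemma 9.** *W.h.p. the following holds for all dyadic $\eta_0\le\eta\le w\le\eta_1$, every dyadic interval $J$ of length $w$, and every band of values of width $\tau=\sqrt{\eta/n}$. The number of dyadic $\eta$-subintervals of $J$ on which $W$ visits the band is $\lessapprox\sqrt{w/\eta}$.*

*Proof.* Let $\beta=f_0-f_\lambda$. Bernstein's inequality on a grid of mesh $1/n$, whose cells w.h.p. contain $O(\log n)$ observations each, gives

$$\Big|W(t')-W(t)-\int_t^{t'}\beta\Big|\le C\log n\,\sqrt{\max(t'-t,\eta_0)/n}\qquad\text{for all }t<t'.\tag{11}$$

By Lemma 4(i), $f_\lambda$ equals $f_0$ on a possibly empty middle interval and is affine on either side. Thus $\beta$ is convex on each of at most three intervals. In particular, for $\theta=(\log^2n)/\sqrt{n\eta}$, the set $\{|\beta|>\theta\}$ has a bounded number of components.

Within one component, (11) gives $|W(t')-W(t)|>\tau$ whenever $t'-t\ge\eta$. The subintervals that meet these components therefore contribute only $O(1)$ to the count.

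On every other subinterval, (11) bounds the oscillation of $W$ by $C\tau\log^2n$. Since $|W|\le C$, it suffices to count right endpoints at which $W$ lies in a given band of width $\tau\log^3n$, for a fixed family of at most $n$ such bands.

Conditionally on the $u_i$, the values of $W$ at these endpoints form a walk with independent increments. An increment over $j$ steps contains at least $jn\eta/2$ noise variables. By the Berry–Esseen theorem, it lies in any given band of this width with probability at most $C(\log^3n)/\sqrt j$.

From any starting time and value, the expected number of visits in $w/\eta$ steps is therefore at most $m=\lceil C\sqrt{w/\eta}\log^3n\rceil$. Markov's inequality and the strong Markov property give

$$\mathbb P(\text{more than }2mj\text{ visits})\le2^{-j}.$$

Take $j=\lceil10\log n\rceil$ and a union bound over $J$, $\eta$ and the bands. ∎

Call a dyadic interval of length $\eta$ **critical** if $|R|\le\sqrt{\eta/n}$ somewhere on it. Let $p(\eta)$ be the total length of these intervals.

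**Lemma 10.** *W.h.p., $p(\eta)\lessapprox(n^{1/5}\eta)^{3/8}$ for all dyadic $\eta\in[\eta_0,\eta_1]$.*

*Proof.* Fix a dyadic $w\in[\eta,\eta_1]$, and let $\tau=\sqrt{\eta/n}$. Each critical $\eta$-interval lies in a critical $w$-interval $J$. On the smaller interval, $W$ comes within $\tau$ of the range of $V$ on $J$. This neighborhood of the range is covered by $3+\operatorname{osc}_J(V)/\tau$ bands of width $\tau$.

There are $p(w)/w$ critical intervals $J$. By Cauchy–Schwarz,

$$\sum_J\operatorname{osc}_J(V)\le\sqrt{2p(w)}\,\|e\|_n\lessapprox\sqrt{p(w)}\,n^{-2/5}.$$

Lemma 9 therefore gives

$$p(\eta)\lessapprox p(w)\sqrt{\eta/w}+\sqrt{p(w)\,n^{1/5}w}.$$

Suppose that $p(w)\lessapprox(n^{1/5}w)^a$ at all scales, for some $a\in[0,1/2]$. Choose $w$ with $n^{1/5}w\asymp(n^{1/5}\eta)^{1/(2-a)}$. The last display then gives the same bound with exponent $(1+a)/(4-2a)$.

Starting from the trivial exponent $0$, three applications give $1/4$, $5/14$ and $19/46>3/8$. ∎

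*Proof of (10).* Call a dyadic interval $I$ of length $\eta$ **safe** if its concentric dilate $5I$ lies in $[0,1]$ and contains no critical $\eta$-interval.

The jumps of $R$ are at most $C/n<\sqrt{\eta/n}$. If $I$ is safe, then $R$ has constant sign on $5I$ and $|R|>\sqrt{\eta/n}$ there. Since $H\ge0$ and $H'=-2R$,

$$H\ge\eta^{3/2}n^{-1/2}\quad\text{on }3I.\tag{12}$$

Let $\mathcal I$ be the family of maximal safe intervals with lengths in $[\eta_0,\eta_1]$. It depends only on the pairs $(u_i,y_i)$. The unsafe $\eta$-intervals have total length at most $5p(\eta)+4\eta$. Each member of $\mathcal I$ has length $\eta_1$ or an unsafe parent. Lemma 10 thus gives

$$\sum_{I\in\mathcal I:\,|I|=\eta}|I|\lessapprox(n^{1/5}\eta)^{3/8}.\tag{13}$$

The uncovered set consists of unsafe $\eta_0$-intervals and has empirical mass $\lessapprox n^{-3/10}$.

Now let $\ell(g)=1$, so that $|g-\bar g|\le1$. For $I\in\mathcal I$, write $N_I=n|I|$ and $z_I=|I|\,\kappa(3I)$. Subtract from $g$ a supporting line of $\bar g$ at the center of $I$. This leaves $g-\bar g$ unchanged, and the resulting convex function is bounded by $1+2z_I$ on $3I\times[0,1]^k$.

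After $I$ is rescaled to $[0,1]$, this function has $u$-slope at most $C(1+z_I)$ and $v$-slopes at most one. By Lemma 1, the functions $g-\bar g$ with $1+z_I\le A$ have entropy at most $C\sqrt A\,\epsilon^{-d/2}$ on $I\times[0,1]^k$, for $\epsilon\le2$.

Condition on all $(u_i,y_i)$. The variables $r_i(g-\bar g)(x_i)$ are then independent, centered and bounded. Apply (3) with $\alpha=A^{1/d}N_I^{-2/d}$, and take a union bound over $I$ and dyadic $A\in[1,N_I^2]$. For larger $A$, boundedness suffices. W.h.p., for all $I$ and $g$,

$$\frac2n\sum_{u_i\in I}r_i(g-\bar g)(x_i)\le C|I|\,(1+z_I)^{1/d}N_I^{-2/d}.\tag{14}$$

Each point belongs to $O(\log n)$ of the intervals $3I$. Hence (12) yields

$$\int H\,d\kappa\ge\frac c{\log n}\sum_{I\in\mathcal I}|I|\,N_I^{-1/2}z_I.\tag{15}$$

For $P,Q>0$ and $z\ge0$, Young's inequality gives $Pz^{1/d}-Qz\le(P^d/Q)^{1/k}$. Also $2/d\ge3/(2k)$. Subtracting (15) from the sum of (14), and then using (13), we get

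$$
\begin{aligned}
\Gamma(g)&\lessapprox n^{-3/10}+\sum_{I\in\mathcal I}|I|\,N_I^{-3/(2k)}\\
&\lessapprox n^{-3/10}+n^{-6/(5k)}\sum_{\eta}(n^{1/5}\eta)^{3/8-3/(2k)}\\
&\lessapprox n^{-6/(5k)}.
\end{aligned}
$$

The last step uses $k\ge4$. This proves (10) and Theorem 2(b). ∎

### A.6 Proofs for Proposition 1 and Theorem 3

*Proof of Proposition 1.* By (6), w.h.p. $w_l\ge c\lambda_n^2/\rho_d\to\infty$ for $l>s$. By Lemmas 2 and 3, (6) and (7), we have $c\lambda_n\le w_l\le C\lambda_n$ for $l\le s$.

Let $f$ minimize the weighted objective. Comparison with zero gives $\|y-f\|_n\le C$. The right derivative of the objective along $(1-t)f+t\bar f$ at $t=0$ is at most

$$2\|y-f\|_n\,\ell(f)-\sum_{l>s}w_lL_l(f).$$

For large $n$, this is negative unless $\ell(f)=0$. Hence $S(f)\subseteq[s]$.

As in (4), comparison with $f_0$ gives

$$\|f-f_0\|_n^2+c\lambda_n\|f\|\le C\lambda_n+C\rho_s(1+\|f\|).$$

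Thus $\|f\|\le C$ and $\|f-f_0\|_n\to0$. W.h.p. every cell of any fixed grid contains a positive fraction of the sample, so the Lipschitz bound implies uniform convergence. Finally, (7) gives $S(f)=[s]$. ∎

*Proof of Theorem 3.* By symmetry, assume that $f_0$ is curved. Work with pairs $(\phi^1,\phi^2)$ normalized by $\phi^2(0)=0$. Put $f=\phi^1-\phi^2$, and replace $L_l(f)$ throughout by $L_l(\phi^1)+L_l(\phi^2)$. We check each ingredient of Theorem 1(b).

- **Lemma 2.** Covering the two components separately at most doubles the entropy. The comparison (4) is made with a fixed decomposition of $f_0$.
- **Lemma 3.** A population minimizer $(\phi^1_\lambda,\phi^2_\lambda)$ exists by compactness. Averaging both components shows that they depend only on $u$. The objective is convex in the pair and quadratic in its difference, so (5) holds with $f_\lambda=\phi^1_\lambda-\phi^2_\lambda$.
- **Lemma 4(ii).** Apply its proof to $\phi=\phi^1_\lambda$ and $F=f_0+\phi^2_\lambda$. That proof uses convexity of $F$ only on $B_3$, where $F$ is $\mu$-strongly convex. It shows that $f_\lambda=f_0$ on $U$ and that $\phi^1_\lambda$ is $\mu$-strongly convex there.
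- **Lemma 5.** Add $q+\zeta$ to $\phi^1_\lambda$, and leave $\phi^2_\lambda$ unchanged.

We therefore obtain (9) and the stated bounds on the slopes. The fit depends on each relevant variable by Lemma 3, (6) and (7).

If the fit did not depend on some $x_l$ with $l>s$, averaging both components over $x_l$ would preserve the fit and strictly lower the penalty. This contradicts optimality. ∎
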